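# Provable Nondegeneracy in $L^2$-Regularized Deep Networks: GELU, SiLU and the Morse Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottman, Cooper and Lerario conjectured that weight decay makes the loss of a nonlinear network a Morse function once there are enough data. We prove three results. First, the conjecture is false: for an analytic activation and any sample size, there are spheres of critical points on an open set of datasets and weight decay parameters. Second, it becomes true after almost every perturbation of the activation within a finite-dimensional family. Third, we treat GELU and SiLU, whose networks contain exact linear subnetworks and can fail to be Morse for all small weight decays. For bias-free networks of any depth, and almost every dataset with more than three samples per weight, every critical point is a strict saddle or a nondegenerate local minimum. Consequently, gradient descent with a small step converges linearly to an isolated local minimum from almost every initialization.

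## 1 Introduction

Many guarantees for nonconvex optimization assume nondegenerate critical points. Gradient descent avoids saddles with a direction of negative curvature (Lee et al., 2019), and it converges linearly near minima with positive definite Hessian. Unregularized networks can violate both assumptions, because neurons can be duplicated or switched off without changing the output (Fukumizu & Amari, 2000). Weight decay is expected to remove such flat directions, and numerical studies of small networks rely on this effect (Mehta et al., 2018).

The theoretical evidence is partial. Mehta et al. (2022) studied linear networks in which each weight has its own generic decay parameter. Bottman et al. (2023) proved that this modified penalty makes the loss of any smooth network Morse. They also showed that ordinary weight decay fails for linear networks, and conjectured in their Section 2 that it succeeds for nonlinear activations and enough data points.

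A related line of work takes the data to be generic. Sontag (1996) obtained finiteness results for the critical points of unregularized shallow tanh networks. Benning & Dereich (2025) proved that the regularized population loss of a shallow analytic network is almost surely Morse on a domain that excludes redundant parameters. These results do not cover deep networks, nor the Hessian at parameters with repeated, inactive or mutually cancelling neurons.

### 1.1 Main Contributions

All our results concern the squared loss with a single weight decay parameter.

- In Section 3 we disprove the conjecture with a counterexample that survives perturbations of the data (Theorem 3.1). We then prove it for almost every activation, with no condition on the data (Theorem 3.2).
- In Section 4 we prove our main result, for bias-free GELU and SiLU networks with enough generic data (Theorem 4.3). Critical points without two opposite neurons are nondegenerate, and those with two opposite neurons are strict saddles. With one hidden layer, the loss is Morse.
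- Corollary 4.4 deduces linear convergence of gradient descent.

Unlike the penalty of Bottman et al. (2023), ours preserves the permutation symmetry of the network. Unlike Benning & Dereich (2025), we allow arbitrary depth, finite samples and redundant parameters.

Section 2 fixes notation. Sections 3 and 4 state the results, and the appendices contain the full proofs.

## 2 Setting and Preliminaries

The dataset is $(x_i,y_i)_{i=1}^N$, with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^{n_L}$. For $L\ge2$ and $\theta=(W_1,\dots,W_L)$, define
$$z^0=x,\qquad u^l=W_lz^{l-1}\in\mathbb R^{n_l},\qquad z^l=\sigma(u^l)\quad(l<L),\qquad f=u^L.$$
For a network with biases, we append a coordinate equal to $1$ to each $z^l$. The loss is
$$\mathcal L_\lambda(\theta)=\frac12\sum_{i=1}^N\|f(x_i)-y_i\|^2+\frac\lambda2\|\theta\|^2,\qquad\lambda>0.$$
A critical point is *nondegenerate* if its Hessian $H$ is invertible, and a *strict saddle* if $H$ has a negative eigenvalue. The loss is *Morse* if all its critical points are nondegenerate.

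We regard the values $u_a,z_a$ of a neuron $a$ as functions of $x$. Its *row* consists of its incoming weights and its *column* of its outgoing weights. Put $D_l=\operatorname{diag}\sigma'(u^l)$ and $\delta_a=\partial f/\partial u_a$. For hidden neurons,
$$\delta_a=\sigma'(u_a)B_a,\qquad B_a=\sum_bW_{ba}\delta_b.$$
With $\rho(h)=\sum_i\langle f(x_i)-y_i,h(x_i)\rangle$, the critical point equations read
$$\lambda W_{ab}=-\rho(\delta_az_b).\tag{1}$$
Zangrando et al. (2024, Section 3) use this identity to turn coincidences among features into constraints on stationary weights. We use that technique in Theorem 3.2 and Lemma C.1.

## 3 The Morse Property Depends on the Activation

### 3.1 A Counterexample That Is Stable in the Data

Let $\bar y$ denote the mean label.

**Theorem 3.1 (Weight decay need not yield a Morse loss).** *Let $\sigma(u)=\sqrt{1+u^2}$, $L\ge3$ and $n_{L-1}\ge2$, with or without biases. Let $n$ and $k$ be the numbers of coordinates of $z^{L-2}$ and $z^{L-1}$. Whenever*
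$$0<\lambda<N(\sqrt n\,\|\bar y\|-k),$$
*the critical set contains an embedded sphere of dimension $n_{L-1}-1$. If $L=3$, there are no biases, and the inputs are small enough, this sphere is the set of global minimizers.*

*Proof (sketch).* Since $\sigma'(0)=0$, the first $L-2$ layers are stationary at zero. The remaining cost depends on $u=u^{L-1}$ only through $\|u\|^2$ and $\|\sigma(u)\|^2=n_{L-1}+\|u\|^2$. See Appendix A.1. ∎

Thus, large samples, generic data and generic $\lambda$ do not suffice, even for an analytic activation.

### 3.2 Almost Every Activation Yields a Morse Loss

**Theorem 3.2 (Generic activations).** *Fix a dataset, an architecture with $M$ hidden neurons, with or without biases, and a smooth function $\sigma_0$. For polynomials $p$ of degree less than $3NM$, put $\sigma_p(u)=\sigma_0(u)+p(u)e^{-u^2}$. Then, for Lebesgue-almost every $(p,\lambda)$, the loss with activation $\sigma_p$ is Morse.*

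*Proof (sketch).* As in Jacot et al. (2022), we describe weights through features. Equation (1) expresses $\det(H/\lambda)$ as a rational function of $1/\lambda$ and the values of $\sigma,\sigma',\sigma''$ at the preactivations. This function equals one at $1/\lambda=0$. Hermite interpolation carries its zero set to a null set of pairs $(p,\lambda)$. See Appendix A.2. ∎

## 4 Mirrored Neurons: Nondegeneracy for GELU and SiLU

From now on there are no biases, and $\sigma(u)=u\,s(u)$. Here $s$ is the standard normal distribution function (GELU) or $s(u)=1/(1+e^{-u})$ (SiLU). Both activations satisfy
$$\sigma(u)-\sigma(-u)=u,\tag{2}$$
a known source of redundancy (Martinelli et al., 2024). This identity makes them exceptions to the generic behavior of Theorem 3.2.

**Proposition 4.1 (Symmetric data yield circles of critical points).** *Let $L=2$, $n_1\ge4$ and $n_2=1$. Suppose that the dataset is invariant under $(x,y)\mapsto(-x,-y)$. Then the critical set contains a circle whenever $0<2\lambda<\|\sum_iy_ix_i\|$.*

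The proof is in Appendix A.3. Some assumption on the data is therefore necessary, whatever the sample size.

**Definition 4.2 (Mirrored pairs and effective size).** A *mirrored pair* consists of two neurons in the same hidden layer with opposite nonzero rows. Let $m_l$ be the number of distinct nonzero rows of $W_l$ for $0<l<L$, and set $m_0=d$ and $m_L=n_L$. The *effective size* of $\theta$ is $P(\theta)=\sum_{l=1}^Lm_lm_{l-1}$.

The effective size is at most the number of weights. Repeated and inactive neurons do not increase it.

**Theorem 4.3 (Minima are nondegenerate and saddles are strict).** *Fix GELU or SiLU, any depth and widths, $N$, and $\lambda>0$. For Lebesgue-almost every dataset, every critical point with $3P(\theta)<N$ has the following properties.*

1. *If it has no mirrored pair, it is nondegenerate.*
2. *If it has a mirrored pair, it is a strict saddle.*
3. *If $L=2$, it has no mirrored pair.*

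*Proof (sketch).* A failure on a set of positive measure gives a branch of critical points that depends analytically on the data.

Without mirrored pairs, a null vector of the Hessian reduces to a second variation of a single neuron. If it persists along the branch, that second variation must equal a first variation of $f$. An independence lemma for neuron functions rules this out.

If the Hessian is positive semidefinite, every first variation of $f$ is realized along the branch. We propagate this property down the layers. At a mirrored pair, (2) then supplies a variation that the branch cannot realize, because (1) fixes how the two neurons share their outgoing weights. See Appendices B and C. ∎

**Corollary 4.4 (Linear convergence).** *Suppose that $N$ exceeds three times the number of weights. For almost every dataset, each sublevel set contains finitely many local minima. Moreover, for every bounded set of initializations and every sufficiently small step size, gradient descent converges linearly to a nondegenerate local minimum from almost every point of that set.*

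## 5 Conclusions

Weight decay yields a Morse loss for almost every activation, but not for every nonlinear one. For GELU and SiLU, enough generic data make all local minima nondegenerate and all saddles strict.

For these two activations and $L\ge3$, we have not excluded strict saddles that contain a mirrored pair and also have a zero eigenvalue. Networks with biases, and critical points with $3P(\theta)\ge N$, are also outside Theorem 4.3.

## A Counterexamples and Generic Activations

### A.1 Proof of Theorem 3.1

Set the first $L-2$ matrices to zero, so that $z^{L-2}=\mathbf 1$. These layers satisfy (1), since $\sigma'(0)=0$. For $u\in\mathbb R^{n_{L-1}}$, put
$$\nu=k+\|u\|^2,\qquad m=\frac{N\nu\,\bar y}{N\nu+\lambda},\qquad W_{L-1}=\frac{u\mathbf 1^\top}{n},\qquad W_L=\frac{m\,(z^{L-1})^\top}{\nu}.$$
Then $u^{L-1}=u$, $\|z^{L-1}\|^2=\nu$ and $f\equiv m$. The residuals sum to $-\lambda m/\nu$, so (1) holds in layer $L$.

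Since $\sigma(u_j)\sigma'(u_j)=u_j$, equation (1) in layer $L-1$ becomes $u_j/n=u_j\|m\|^2/\nu^2$. It holds when $\nu=\nu_*:=\sqrt n\|\bar y\|-\lambda/N$. By assumption $\nu_*>k$, so $u$ can range over a sphere.

Now let $L=3$, without biases. Global minimizers satisfy $\lambda\|\theta\|^2\le\sum_i\|y_i\|^2$. For inputs in the unit ball, (1) and $|\sigma'(u)|\le|u|$ give
$$\lambda\|W_1\|\le C\|W_1\|\max_i\|x_i\|^2,$$
with $C$ independent of the inputs. Small inputs therefore force $W_1=0$. For fixed $u$, the matrices above are then the unique optimum. Their loss, up to a constant, is
$$\frac{\lambda N\|\bar y\|^2}{2(N\nu+\lambda)}+\frac{\lambda\nu}{2n},$$
which is minimized exactly at $\nu_*$. ∎

### A.2 Proof of Theorem 3.2

Put $\mu=1/\lambda$. Let $Z_l,Z'_l,Z''_l$ be the matrices of values of $\sigma,\sigma',\sigma''$ in layer $l$ on the data. Let $Z_0$ be the input matrix, and append a row of ones to each $Z_l$ if there are biases. Let $\Delta_l$ collect the derivatives of $\mathcal L_0$ with respect to the preactivations, and let $Y$ be the label matrix. At a critical point,
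$$\Delta_L=-Y(I+\mu Z_{L-1}^\top Z_{L-1})^{-1},\qquad W_l=-\mu\Delta_lZ_{l-1}^\top,\qquad\Delta_{l-1}=Z'_{l-1}\odot(W_l^\top\Delta_l),$$
where the bias row is dropped in the last formula.

Fix a partition of the $NM$ neuron-sample pairs into $n$ blocks. Consider critical points whose preactivations coincide exactly within these blocks. Let $\zeta\in\mathbb R^{1+3n}$ consist of $\mu$ and the three activation values on each block.

The recursion gives $\theta$ as a rational function of $\zeta$, with no poles for $\mu\ge0$. The same holds for one preactivation $u_j(\zeta)$ chosen from each block. It also holds for $\chi(\zeta)=\det(I+\mu\nabla^2\mathcal L_0)$, since the Hessian is polynomial in the weights and activation values. As $\chi=1$ at $\mu=0$, its zero set is null.

On the open set where the $u_j(\zeta)$ are distinct, the polynomials that produce the prescribed activation values are
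$$p=p_\zeta+q\prod_{j=1}^n(u-u_j(\zeta))^3,\qquad\deg q<3NM-3n.$$
Here the Hermite interpolant $p_\zeta$ is smooth in $\zeta$. The map $(\zeta,q)\mapsto(\mu,p)$ is smooth between spaces of equal dimension, so it sends null sets to null sets. Every pair $(\mu,p)$ with a degenerate critical point lies in the image of $\{\chi=0\}$ for one of the finitely many partitions. ∎

### A.3 Proof of Proposition 4.1

Let $\beta$ minimize $\frac12\sum_i(\beta^\top x_i-y_i)^2+2\lambda\|\beta\|$. The bound on $\lambda$ gives $\beta\ne0$. Put $\hat\beta=\beta/\|\beta\|$. For $o_1^2+o_2^2=\|\beta\|$, take four neurons with row and column $\pm(o_j\hat\beta,o_j)$, and set the others to zero.

By (2), $f(x)=\beta^\top x$, so $\rho(x)=-2\lambda\hat\beta$. The residuals are odd, so $\rho$ vanishes on even functions. Hence $\rho(\sigma(w^\top x))=-\lambda w^\top\hat\beta$ and $\rho(\sigma'(w^\top x)x)=-\lambda\hat\beta$ for every $w$. These identities give (1). ∎

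## B Independence of Neuron Functions

Fix any $\theta$. The function $\psi(u)=\sigma(u)-u/2$ is even. A *class* $c$ is a nonzero function $u_c$, taken up to sign, that occurs as a hidden preactivation. By (2), a class may occur in several layers. Write $\psi_c=\psi(u_c)$ and $\psi'_c=\psi'(u_c)$. Unrolling the network gives, for each hidden or output neuron,
$$u_a=(\text{linear function of }x)+\sum_c\alpha_{ac}\psi_c.\tag{3}$$

The *level* of a class is one plus the largest level with a nonzero coefficient in (3), evaluated at an earliest occurrence of the class. An empty maximum is zero. A neuron with $u_a\not\equiv0$ has the level of its class.

Let $\mathcal G_k$ be the real algebra generated by $s(u_c)$ and $s'(u_c)$ for classes of level at most $k$. Let $\mathcal R_k=\mathcal G_k[x]$. Without a subscript, all levels are included. If $c$ has level $k$, then $u_c$ is a linear form in $x$ with coefficients in $\mathcal G_{k-1}$. With sums over the classes of level $k$, define
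$$\mathcal D_k=\mathcal R_{k-1}+\sum_c\mathcal R_{k-1}\psi'_c,\qquad\mathcal M_k=\mathcal D_k+\sum_c\mathbb R\,\psi_c.$$
Membership of a vector in these spaces is meant entrywise.

**Lemma B.1 (Independence).** *Let $a$ have level $k$.*

1. *The coordinates of $x$ are algebraically independent over $\mathcal G$.*
2. *The functions $1,\psi_c,\psi'_c$, with $c$ of level $k$, are linearly independent over $\mathcal R_{k-1}$.*
3. *If $G\in\mathcal D_k$ and $G\,\sigma(u_a)\in\mathcal M_k$, then $G$ is constant.*
4. *If $Q\in\mathcal R_{k-1}$ and $Q\,\sigma''(u_a)\in\mathcal M_k$, then $Q=0$.*

Part 2 makes the expansions (3) unique. By part 1, $\sigma'(\pm u_c)$ has degree one in $x$ over $\mathcal G$. Therefore
$$A\in\mathcal R\ \text{ and }\ A\,\sigma'(\pm u_c)\text{ constant}\quad\Longrightarrow\quad A=0.\tag{4}$$
To prove part 3 it suffices to show that $G\in\mathcal R_{k-1}$. Comparing coefficients of $\psi(u_a)$ then finishes the argument.

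We use two classical theorems. We state them for quotients of real analytic functions on $\mathbb R^d$, with derivations $\partial_i=\partial/\partial x_i$.

- **Ax (1971).** If $u_1,\dots,u_n$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial_iu_j)$.
- **Ostrowski (see Kolchin, 1968).** Let $\mathbb F\supset\mathbb R$ be a differential field containing all $\partial_ig_j$. If $g_1,\dots,g_n$ are algebraically dependent over $\mathbb F$, then a nontrivial real linear combination of them belongs to $\mathbb F$.

### B.1 Proof of Lemma B.1 for SiLU

Choose a basis $u_1,\dots,u_n$ of the additive group generated by the $u_c$, and write $u_c=n_c\cdot(u_1,\dots,u_n)$ with $n_c\in\mathbb Z^n$. Append a basis of the linear forms in $x$, chosen so that the list remains $\mathbb Q$-independent. All these functions vanish at $x=0$, so they are independent modulo constants.

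Ax's theorem gives transcendence degree at least $n+2d$. The field is generated by $x$ and $n+d$ exponentials, so $x,e^{u_1},\dots,e^{u_n}$ are algebraically independent. This proves part 1. It also shows that every identity in $\mathcal R$ survives when $s(u_c)$ and its derivatives are replaced by their values at $n_c\cdot\omega$, with $\omega\in\mathbb C^n$ independent of $x$.

We proceed by induction on $k$. By part 2 for lower levels, no class of level $k$ lies in the span of the lower classes. Hence there is a real vector $q$ such that $q_c=n_c\cdot q$ is zero at lower levels and nonzero at level $k$. Choose the signs of the level-$k$ classes so that $q_c>0$.

Substitute $\omega+\tau q$, with $\omega$ real and generic. Elements of $\mathcal R_{k-1}$ become polynomials in $x$ that do not depend on $\tau$. A class of level $k$ has poles at
$$\tau=\big(-n_c\cdot\omega+(2j+1)\pi\mathrm i\big)/q_c,\qquad j\in\mathbb Z.$$
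Classes that share a pole have the same $n_c/q_c$. Thus they have the same $\bar u=u_c/q_c$, and distinct $q_c$. In any nonempty set of classes, one with largest $q_c$ therefore has a pole, at $j=0$, that no other class in the set shares.

With $\epsilon$ the displacement from a pole, the polar parts are
$$\psi_c:\ \bar u/\epsilon,\qquad\psi'_c:\ E/q_c,\qquad\text{where }E=1/\epsilon-\bar u/\epsilon^2.$$
The function $\sigma''(u_c)$ has a triple pole, which proves part 4. For part 2, take an unshared pole among the classes present in a relation, and compare the terms of order two and then of order one.

For part 3, suppose $G\notin\mathcal R_{k-1}$. At some pole $\tau_0$, its polar part is $AE$ with $A\ne0$. Every element of $\mathcal M_k$ has polar part $\tilde AE+\gamma\bar u/\epsilon$ there, with $\gamma\in\mathbb R$. So $z=\sigma(u_a)$ is regular at $\tau_0$, and comparing polar parts gives
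$$-A\,\partial_\tau z(\tau_0)=\gamma.$$
Since $s'$ has no zeros, $\partial_\tau z(\tau_0)$ is a nonzero multiple of $u_a$, which is a nonzero linear form in $x$. The left side is therefore nonconstant, a contradiction. ∎

### B.2 Proof of Lemma B.1 for GELU

Call $g_c=s(u_c)-\frac12$ a *gate*, and put $\varphi_c=s'(u_c)=e^{-u_c^2/2}/\sqrt{2\pi}$. Then
$$\psi_c=u_cg_c,\qquad\psi'_c=g_c+u_c\varphi_c,\qquad\sigma''(u_c)=(2-u_c^2)\varphi_c.$$
We regard the coordinates of $x$ as gates of level zero. Let $\Gamma_k$ be the space of polynomials in the gates of level at most $k$ that are homogeneous of degree two in $x$, and let $\Gamma_{-1}=0$. Starting from $\mathbb L_0=\mathbb R$, define the differential fields
$$\mathbb K_k=\mathbb L_k(\text{gates of level }k),\qquad\mathbb L_{k+1}=\mathbb K_k(e^q:q\in\Gamma_k).$$
We prove two claims by induction on $k\ge1$.

- **(E)** Exponentials $e^q$, with $q\in\Gamma_{k-1}$ distinct modulo $\Gamma_{k-2}$, are linearly independent over $\mathbb K_{k-1}$.
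- **(G)** The gates of level $k$ are algebraically independent over $\mathbb L_k$.

By induction, $\mathbb K_{k-1}$ is a rational function field in the gates of level $k-1$. Let $\deg$ denote total degree in these variables. Their derivatives lie in $\mathbb L_{k-1}$, so $\deg\partial_ih\le\deg h$.

*Proof of (E).* Take a shortest relation, divide it by one term, and differentiate. The result is shorter, so every ratio of terms is constant. Thus $e^q\in\mathbb K_{k-1}$ for some $q\in\Gamma_{k-1}\setminus\Gamma_{k-2}$. It follows that $\partial_iq=\partial_ie^q/e^q$ has degree at most zero for all $i$.

For $k=1$ this is false, as $q$ is a nonzero quadratic form. For $k\ge2$, $q$ has positive degree. Its nonzero leading coefficients vanish at $x=0$, so they are nonconstant, and some $\partial_iq$ has positive degree.

*Proof of (G).* Otherwise, Ostrowski's theorem gives $\sum_c\gamma_cg_c\in\mathbb L_k$ with real $\gamma_c$ not all zero. By (E), this element and the $\varphi_c$ lie in a rational function field over $\mathbb K_{k-1}$ in finitely many exponentials. Expand in iterated Laurent series, on which $\partial_i$ acts termwise.

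The exponents $0$ and $-u_c^2/2$ are distinct modulo $\Gamma_{k-2}$. Indeed, $\deg u_c=1$, and $(u_c-u_{c'})(u_c+u_{c'})$ has positive degree for $c\ne c'$. Extracting the monomial of $\varphi_c$ from the derivative of the sum gives $A\in\mathbb K_{k-1}$ with
$$\partial_iA-u_cA\,\partial_iu_c=\gamma_c\,\partial_iu_c\qquad\text{for all }i.\tag{5}$$

If an irreducible polynomial $p$ divides the denominator of $A$, the pole orders in (5) force $p\mid\partial_ip$ for all $i$. Normalize one leading coefficient of $p$ to one. Comparing degrees and that coefficient gives $\partial_ip=0$, which is impossible for a nonconstant polynomial in independent gates. So $A$ is a polynomial.

Choose $i$ with $\partial_iu_c\ne0$. If $A\ne0$, the middle term of (5) has larger degree than the other two. Hence $A=0$ and $\gamma_c=0$ for every $c$, a contradiction.

We now deduce the lemma. Applying (E) and (G) alternately from the highest level down shows that distinct exponentials $e^q$ are linearly independent over the polynomial ring in all gates. This gives part 1.

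For part 2, suppose $A_0+\sum_c(A_c\psi'_c+C_c\psi_c)=0$. By (G), $A_c+C_cu_c=0$ and $A_0+\sum_cA_cu_c\varphi_c=0$. By (E), all coefficients vanish.

For part 3, if $G\notin\mathcal R_{k-1}$, then $G\sigma(u_a)$ has degree two in the gates of level $k$. Elements of $\mathcal M_k$ have degree at most one.

For part 4, the comparison used for part 2 gives $Q(2-u_a^2)=-\gamma u_a^2$ with $\gamma\in\mathbb R$. Grade by degree in $x$, using part 1. The highest degree forces $Q\in\mathcal G$, and degree zero then gives $Q=0$. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4

### C.1 Structure of Critical Points

A hidden neuron is *dead* if its row is zero, and *live* otherwise. Live neurons of one layer with the same row form a *group*. Input and output coordinates count as singleton groups. A vector indexed by a layer is *reduced* if it is constant on groups and zero at dead neurons. Let $V$ be the space of parameters whose rows and columns are all reduced. Then $\dim V=P(\theta)$.

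**Lemma C.1 (Consequences of stationarity).** *At a critical point, preactivations within a layer satisfy the same linear relations as their rows. Moreover, $\theta\in V$, and the vectors $(z_a)$ and $(\delta_a)$ of each layer are reduced. Live neurons have $\delta_a\not\equiv0$ and nonzero columns. If $\theta\ne0$, every hidden layer has a live neuron.*

*Proof.* By (1), each row of $W_l$ lies in the span of the values of $z^{l-1}$. A combination of rows that annihilates these values is therefore zero.

Also by (1), the function $z_a$ determines the column of $a$, and that column is zero if $z_a\equiv0$. This gives the second assertion. If $\delta_a\equiv0$, then (1) makes $a$ dead. Finally, if one matrix vanishes, (1) makes the adjacent matrices vanish. ∎

For a parameter direction $v=(v_1,\dots,v_L)$, we have
$$\partial_vu^{l+1}=v_{l+1}z^l+W_{l+1}D_l\,\partial_vu^l.\tag{6}$$

**Lemma C.2 (Peeling one layer).** *At a critical point, suppose that hidden layer $l$ has no mirrored pair and that its live neurons have level $l$. Let $A$ be a real matrix with reduced rows, and let $\zeta\in\mathcal R_{l-1}$ be a reduced vector. If $Az^l+W_{l+1}D_l\zeta\in\mathcal R_{l-1}$, then $A=0$ and $\zeta=0$.*

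*Proof.* Distinct groups belong to distinct classes. For a group of size $k$ containing $a$, the coefficients of $\psi_c$ and $\psi'_c$ are $kA_{\cdot a}$ and $\pm kW_{\cdot a}\zeta_a$. Both vanish by Lemma B.1(2), and $W_{\cdot a}\ne0$. ∎

### C.2 Analytic Branches

At $\theta=0$, the Hessian is $\lambda I$ if $L\ge3$. If $L=2$, it is singular only when $2\lambda$ is a singular value of $\sum_iy_ix_i^\top$, which happens on a null set of data. We therefore assume $\theta\ne0$.

Suppose that one assertion of Theorem 4.3 fails on a non-null set of datasets. The violating pairs of datasets and parameters form a semianalytic set. Such a set is a countable union of analytic manifolds (Bierstone & Milman, 1988). By Sard's theorem, one of them projects submersively to the data space at some point. We obtain an open set $O$ of datasets and an analytic map $\theta$ on $O$ whose values are violating critical points. Put
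$$T=\{\partial_vf:v\},\qquad K=\{v:\partial_vf\equiv0\},\qquad S=\operatorname{im}d\theta.$$

Given finitely many closed conditions, we can shrink $O$ so that each holds everywhere or nowhere. We may thus assume that $\dim T$, all identities $u_a\equiv\pm u_b$ and $u_a\equiv0$, and the set of nonzero coefficients in (3) are constant on $O$. In particular, $V$ is fixed and $S\subset V$. Differentiating (3) along the branch gives, by induction on $k$,
$$t\in S,\quad u_a\text{ uses only levels at most }k\text{ in (3)}\quad\Longrightarrow\quad\partial_tu_a\in\mathcal M_k,\tag{7}$$
where $\mathcal M_0$ denotes the linear functions.

The space $T$ is spanned by the functions $\delta_az_b$. By Lemma C.1, $V^\perp\subset K$, so $\dim T\le P(\theta)$.

**Lemma C.3 (Sampling).** *Let $\pi:O\to\mathbb R^m$ be analytic. Attach to each value of $\pi$ a space $E_\pi$ of analytic functions of $x$, of dimension at most $m'$. If $N\ge m+m'$, then evaluation at the inputs is injective on $E_\pi$ for a dense set of datasets in $O$.*

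*Proof.* The rank of $\pi$ is locally constant on a dense open set. There, a level set of $\pi$ is locally a graph over all but at most $m$ data coordinates. So at least $m'$ inputs can move freely while $\pi$ stays fixed. Move them one at a time, by arbitrarily small amounts. By analyticity, each can be chosen to reduce the subspace of $E_\pi$ that vanishes at the preceding ones, until that subspace is zero. ∎

Let $J$ be the Jacobian of $(f(x_i))_i$ with respect to the parameters. Apply Lemma C.3 with $\pi=\theta$ and $E_\pi=T$. After shrinking $O$, we have $\ker J=K$.

Write $\nabla\mathcal L_\lambda=J^\top r+\lambda\theta$, where $r$ is the residual vector. With $\theta$ fixed, $J^\top r$ lies in $K^\perp$ for all datasets. Differentiating the critical point equation therefore gives $HS\subset K^\perp$. A variation $\dot y$ of the labels gives
$$H\dot\theta=J^\top\dot y.\tag{8}$$
Consequently,
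$$HS=K^\perp,\qquad\ker H\subset K,\qquad\dim S\ge\dim T.\tag{9}$$

### C.3 Proof of Theorem 4.3(1)

Suppose that the branch is degenerate and has no mirrored pair. By induction on $l$, every live neuron in layer $l$ has level $l$: its row is reduced and nonzero, so (3) contains a class of level $l-1$ when $l\ge2$. Applying Lemma C.2 to (6) from the output down gives $V\cap K=0$. Thus $K=V^\perp$.

**Reduction to one neuron.** We use a deep version of the neuron-splitting computation of Fukumizu & Amari (2000). Let $Hv=0$ with $v\ne0$, so that $v\in V^\perp$. For a hidden neuron $a$, project its row and its column in $v$ orthogonally onto the reduced vectors, obtaining $w_a$ and $o_a$. Set $\xi_a=\sum_b(w_a)_bz_b$ and $\beta_a=\sum_b(o_a)_b\delta_b$. Both sum to zero over each group.

Since $\theta\in V$, variations with zero group sums are not transmitted to adjacent layers. Forward and backward induction give
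$$\partial_vz_a=\sigma'(u_a)\xi_a,\qquad\partial_v\delta_a=B_a\sigma''(u_a)\xi_a+\sigma'(u_a)\beta_a.$$
The equation $Hv=0$ reads
$$\lambda v_{ab}=-\rho(z_b\,\partial_v\delta_a+\delta_a\,\partial_vz_b).$$
Hence some pair $(w_a,o_a)$ is nonzero. Projecting the row and the column of $a$ in this equation shows that $(w_a,o_a)$ lies in the kernel of the quadratic form
$$Q_a(w,o)=\lambda\|w\|^2+\lambda\|o\|^2+\rho(h),\qquad h=B_a\sigma''(u_a)\xi^2+2\beta\,\sigma'(u_a)\xi.$$
Here $w$ and $o$ range over reduced vectors, and $\xi,\beta$ are defined from them as above.

After shrinking $O$, we may fix $a$, in layer $l$ say, and assume that $Q_a$ has constant rank. Choose an analytic unit vector $(w,o)$ in its kernel.

**The function $h$ belongs to $T$.** The pair $(w,o)$ has $m_{l-1}+m_{l+1}\le P(\theta)$ coordinates. Apply Lemma C.3 to $\pi=(\theta,w,o)$ and $E_\pi=T+\mathbb Rh$, which is possible since $N\ge3P(\theta)+1$. Work at a dataset where evaluation is injective.

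If $J^\top\dot y=0$, then (8) and (9) give $\dot\theta\in V\cap K=0$. Differentiating $Q_a(w,o)=0$, and using that $(w,o)$ is in the kernel, gives $\sum_i\langle\dot y_i,h(x_i)\rangle=0$. So $h$ agrees on the data with an element of $T$. By injectivity, $h=\partial_tf$ for some $t\in V$.

**The function $h$ vanishes.** Write $h=\sum_b\delta_b\eta_b$, with $b$ in layer $l+1$ and
$$\eta=W_{\cdot a}\,\sigma''(u_a)\xi^2+2o\,\sigma'(u_a)\xi.$$
Define $\zeta^{l+1}=\partial_tu^{l+1}-\eta$, and $\zeta^{j+1}=t_{j+1}z^j+W_{j+1}D_j\zeta^j$ for $j>l$. These vectors are reduced, $\zeta^j\in\mathcal R_{j-1}$, and $\zeta^L=\partial_tf-h=0$. Repeated use of Lemma C.2 gives $\eta=\partial_tu^{l+1}$, which lies in $\mathcal M_l$ by (6).

If $a$ is live, then $\sigma'(u_a)\xi\in\mathcal D_l$, and Lemma B.1(4) gives $\xi=0$. If $a$ is dead, then $\eta=o\,\xi\in\mathcal R_{l-1}$, and Lemma C.2 gives $\eta=0$. In both cases $h=0$. Then $Q_a(w,o)=\lambda>0$, a contradiction. ∎

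### C.4 Proof of Theorem 4.3(2)

Suppose that $H\succeq0$ along the branch. By (9), a vector orthogonal to $S+K$ has the form $Ht$ with $t\in S$. It satisfies $t^\top Ht=0$, so it is zero. Thus $S+K$ is the whole parameter space, and
$$T=\{\partial_tf:t\in S\}.\tag{10}$$
We show that (10) on $O$ excludes mirrored pairs.

Call $v$ *admissible at layer $j$* if $v_i=0$ for $i>j$ and the columns of $v_j$ lie in the column space of $W_j$. Let $I(j)$ be the following statement: for every such $v$, there is $t\in S$ with $\partial_tu^j=\partial_vu^j$.

For a class $c$ that occurs in a given layer $l$, let $o_c$ be the sum of the columns of its neurons in that layer. Then
$$u^{l+1}=\sum_co_c\psi_c+\tfrac12W_{l+1}u^l,$$
and, for $t\in S$,
$$\partial_tu^{l+1}=\sum_c\big(\psi_c\,\partial_to_c+o_c\psi'_c\,\partial_tu_c\big)+\tfrac12\partial_t(W_{l+1}u^l).\tag{11}$$

**Lemma C.4 (Descent through the layers).** *Under (10), $I(j)$ holds for all $j$, and every live neuron in layer $l$ has level $l$.*

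*Proof.* Statement $I(L)$ follows from (10). Assume $I(l+1)$, and let $k$ be the largest level in layers $1,\dots,l$. By (7), $\partial_vu^{l+1}\in\mathcal M_k$ for every $v$ supported in those layers.

*Step 1: level $k$ occurs only in layer $l$.* Otherwise, choose a neuron $a$ of level $k$ in the highest possible layer $j<l$, and a live neuron $b$ in layer $j+1$. Varying $W_{ba}$ gives $G\sigma(u_a)\in\mathcal M_k$, where $G=\partial u^{l+1}/\partial u_b$.

The layers strictly between $j$ and $l$ have lower levels, so $G\in\mathcal D_k$. By Lemma B.1(3), $G$ is constant. Its entries are multiples of $\sigma'(u_b)$, so (4) gives $G=0$. This contradicts $\delta_b\not\equiv0$.

*Step 2: every live neuron in layer $l$ has level $k$.* Suppose that $b$ has lower level. Then $k\ge2$. By Step 1, a neuron of level $k$ can receive its level-$(k-1)$ term only from a neuron $a$ of level $k-1$ in layer $l-1$. Varying $W_{ba}$ gives
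$$\partial_vu^{l+1}=W_{\cdot b}\,\sigma'(u_b)\sigma(u_a)\in\mathcal R_{k-1}.$$
Match this with $t\in S$. The level-$k$ terms of (11) vanish by Lemma B.1(2). The remaining terms differentiate an expansion in lower levels, so their sum lies in $\mathcal M_{k-1}$, as in (7). Since $\sigma'(u_b)\in\mathcal D_{k-1}$, Lemma B.1(3) makes it constant. This contradicts (4).

*Step 3: $I(l)$ holds.* By Step 1, $\partial_vu^l\in\mathcal R_{k-1}$ for every $v$. Scale the row of one neuron $a$ of class $c$ in layer $l$, and match this variation with $t\in S$. Comparing coefficients of $\psi'_c$ gives
$$W_{\cdot a}\,u_c=o_c\,\partial_tu_c.\tag{12}$$
In particular, $o_c\ne0$.

Now let $v$ be admissible at layer $l$. It is then admissible at layer $l+1$, and $\partial_vu^l$ respects equal, opposite and zero rows. Match $v$ at layer $l+1$ with $t\in S$. The coefficients of $\psi'_c$ give $o_c\partial_vu_c=o_c\partial_tu_c$ for every $c$. Hence $\partial_vu^l=\partial_tu^l$.

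This completes the induction. Each layer has a single level, the levels strictly increase, and the level of layer $l$ is at most $l$. It therefore equals $l$. ∎

**Lemma C.5 (Rigidity of mirrored pairs).** *Under (10), after shrinking $O$, the following holds in each hidden layer $l$. If $t\in S$ satisfies $t_l=0$ and $\partial_to_c=0$ for all classes of that layer, then $t_{l+1}=0$.*

*Proof.* The columns of dead neurons stay zero. In a class with a single group, the columns are a fixed multiple of $o_c$.

Consider a class with two groups, of sizes $k$ and $k'$. Denote their rows by $w$ and $-w$, their preactivations by $u$ and $-u$, and their columns by $o$ and $o'$. By (12), $o=\tau o_c$ and $o'=\tau'o_c$, where $\tau,\tau'\ne0$ and $k\tau+k'\tau'=1$. Put $\kappa=\tau'/\tau$, and let $B$ be the function $B_a$ of the first group.

Pairing (1) with $o$, for both columns, and using (2) gives
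$$-\rho(Bu)=\lambda(1-\kappa)\|o\|^2.$$
Pairing (1) with $w$, for both rows, and using $\sigma'(u)+\sigma'(-u)=1$ gives
$$-\rho(Bu)=\lambda(1-1/\kappa)\|w\|^2.$$
Therefore $(1-\kappa)(\kappa\|o\|^2+\|w\|^2)=0$. Shrink $O$ so that one factor vanishes throughout.

If $\kappa=1$, then $\tau=\tau'=1/(k+k')$ is constant. Otherwise, $\tau\tau'\|o_c\|^2=-\|w\|^2$. Differentiating along $t$ gives
$$k\,\partial_t\tau+k'\,\partial_t\tau'=0,\qquad\tau'\,\partial_t\tau+\tau\,\partial_t\tau'=0.$$
The determinant $k\tau-k'\tau'$ is nonzero, because $\tau\tau'<0$. In both cases, $\partial_to=\partial_to'=0$. ∎

To finish, let $l$ be the first layer with a mirrored pair $a,a'$, and put $o=W_{\cdot a}$. Let $v$ add $o$ to the column of $a$ and $-o$ to the column of $a'$. This direction is admissible at layer $l+1$. By (2) and $I(l+1)$, there is $t\in S$ with
$$\partial_tu^{l+1}=o\,u_a\ne0.\tag{13}$$

The right side lies in $\mathcal R_{l-1}$. By (11) and Lemma B.1(2), $\partial_to_c=0$ for all $c$, and $\partial_tu^l=0$. The latter implies $t_l=0$: this is immediate for $l=1$, and otherwise follows from Lemma C.2 in layer $l-1$. Lemma C.5 gives $t_{l+1}=0$. Now (6) gives $\partial_tu^{l+1}=0$, contradicting (13). ∎

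### C.5 Proof of Theorem 4.3(3)

Let $L=2$. By Appendix C.4, it suffices to prove (10) without assuming $H\succeq0$. Call a class *cancelled* if $o_c=0$, and let $e$ be the number of such classes.

Take $t\in S\cap K$. By (11) and Lemma B.1(2), $t$ fixes the rows of all other classes. If it also fixes the rows of the cancelled classes, then $t_1=0$ and $t_2z^1\equiv0$. Differentiating (1) along the branch shows that the rows of $t_2$ then lie in the span of the values of $z^1$. So $t=0$, and we conclude that $\dim(S\cap K)\le de$.

Let $T_S=\{\partial_tf:t\in S\}$. Its elements contain neither $\psi_c$ nor $\psi'_c$ for cancelled $c$. Varying the row or the column of one neuron in each cancelled class therefore gives $(d+1)e$ elements of $T$ that are independent modulo $T_S$. By (9),
$$\dim T\le\dim S=\dim(S\cap K)+\dim T_S\le de+\dim T-(d+1)e.$$
Hence $e=0$ and $T_S=T$. ∎

### C.6 Proof of Corollary 4.4

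By Theorem 4.3, every critical point with $H\succeq0$ has $H\succ0$. These points are exactly the local minima, and they form a closed discrete set. Sublevel sets are compact, which proves finiteness.

For a bounded set of initializations and a small enough step, gradient descent stays in a compact sublevel set. Each step then decreases the loss by at least a fixed multiple of the squared gradient norm. For an analytic loss, such a bounded sequence converges to a critical point (Absil et al., 2005).

Modify the loss outside a large ball so that its Hessian has norm at most some $\beta$. For steps below $1/\beta$, the initializations that converge to a strict saddle form a null set (Lee et al., 2019). Almost every limit therefore has $H\succ0$. Near such a point, the gradient step is a contraction. ∎
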